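\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cS}{\mathcal S}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cB}{\mathcal B}\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\NS}{\operatorname{NS}}\newcommand{\Inf}{\operatorname{Inf}}

\begin{document}

\title{Joint Source--Channel Coding under Average Distortion:\\
Matched Blocks and the Redundancy over Positive Discrete Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
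This paper studies how fast the least average distortion of a joint source--channel code approaches Shannon's limit. We send $k$ letters of a finite-alphabet memoryless source in $\rho k$ uses of a discrete memoryless channel with positive transition probabilities, at an interior point of the rate--distortion curve with slope $-\lambda$. The answer is governed by a linear program over \emph{matched blocks}: finite uncoded schemes that meet the optimality conditions of both the source and the channel. Let $\sigma^2$ be its value. For every such source and channel, the redundancy is $\Theta(\sqrt{\log k/k})$ if $\sigma>0$, and $o(\sqrt{\log k/k})$ if $\sigma=0$. When connected matched blocks have bounded size, it is $(\sigma/\lambda+o(1))\sqrt{\log k/k}$. This condition always holds for Hamming distortion and for binary-input channels. The constant is attained by a hybrid code, and it can be strictly smaller than the constant of the separation scheme. The converse rests on a structure theorem: every asymptotically optimal code agrees, outside $o(k)$ positions, with a matched block that both terminals can identify.
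\end{abstract}

\section{Introduction}

Elkayam and Feder~\cite{EF} treat lossy source coding under average distortion and joint source--channel coding (JSCC) in a common framework. Their joint problem is lossless. Combining the two settings leads to an old question: at blocklength $k$, how far is the best \emph{average} distortion over a noisy channel from Shannon's limit? We call this difference the redundancy $\Delta_k$.

For a noiseless channel the redundancy is of order $\log k/k$ under regularity conditions~\cite{ZYW}. For a noisy channel, separation gives $O(\sqrt{\log k/k})$, a bound that goes back to Pilc~\cite{Pilc}. For perfectly matched pairs, uncoded transmission has no redundancy at all~\cite{GRV}. The JSCC dispersion~\cite{WIK,KV} concerns the excess-distortion probability and does not settle the question, since fluctuations of mean zero can cancel in an average. The closest earlier result is due to Kochman, Ordentlich and Polyanskiy~\cite{KOP}. Building on the broadcast bound of~\cite{RFZ}, they proved $\Delta_k=\Omega(k^{-1/2})$ for a fair binary source over a binary symmetric channel with bandwidth expansion. They left open both bandwidth compression and the correct order.

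The difficulty is that a code may mix digital and uncoded transmission, and only the digital part needs a safety margin against the noise. We classify these mixtures for finite-alphabet sources and positive discrete channels, at interior points of the rate--distortion curve.
\begin{itemize}
\item \textbf{A linear program} (Section~\ref{sec:blocks}): matched blocks are the possible uncoded components. The least variance they can leave to the digital layer is the value $\sigma^2$ of a linear program.
\item \textbf{Achievability} (Section~\ref{sec:ach}): a hybrid code attains redundancy at most $(\sigma/\lambda+o(1))\sqrt{\log k/k}$.
\item \textbf{Structure} (Section~\ref{sec:str}): every asymptotically optimal code is approximately a digital layer followed by a matched block.
\item \textbf{Converse} (Section~\ref{sec:conv}): the order $\sqrt{\log k/k}$ is necessary whenever $\sigma>0$. The constant $\sigma/\lambda$ is exact whenever connected matched blocks have bounded size.
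\end{itemize}
In particular, the question of~\cite{KOP} is answered with the exact constant. Partially matched pairs, for which the optimal code is neither digital nor uncoded, are covered by the same formula.

\section{Recap of the First-Order Theory}\label{sec:recap}

\subsection{Setup}

Logarithms are natural and all alphabets are finite. Fix a source law $P>0$ on $\cS$, a distortion $d:\cS\times\cZ\to[0,\infty)$, and a channel $W:\cX\to\cY$ with $W(y|x)\ge w>0$. After duplicate letters are removed, the columns $d(\cdot,z)$ are distinct and so are the rows $W_x$.

Fix $\rho>0$ and put $n=\lfloor\rho k\rfloor$. A code maps $S\sim P^k$ to $X=f(S)\in\cX^n$, and the channel output $Y$ to $Z=g(Y)\in\cZ^k$. Distortion is additive, and $D_k$ is the minimum of $\E d(S,Z)/k$ over all codes. Randomization cannot lower this minimum.

Let $C$ be the capacity, $R(\cdot)$ the rate--distortion function, and $D_{\min}=\E\min_z d(S_1,z)$. We assume throughout that
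\[
0<\rho C<R(D_{\min}).
\]
Define $D^*$ by $R(D^*)=\rho C$, and put $\lambda=-R'(D^*)>0$ and $\Delta_k=D_k-D^*$.

\begin{proposition}[Optimality conditions~\cite{Csiszar,Gallager}]\label{prop:kkt}
There is a function $\jmath$ on $\cS$ with $\E\jmath(S_1)-\lambda D^*=\rho C$ such that each measure
\[
\Phi_z(a)=P(a)\,e^{\jmath(a)-\lambda d(a,z)}
\]
has mass at most one. There is a law $Q$ on $\cY$ with $D(W_x\|Q)\le C$ for all $x$. Let $\cZ^*$ and $\cX^*$ be the sets where these two bounds are equalities. Then there are nonnegative weights $(q_z)_{z\in\cZ^*}$ and $(p_x)_{x\in\cX^*}$ such that
\begin{equation}\label{eq:constr}
\sum_z q_z\Phi_z=P,\qquad \sum_{z,a}q_z\Phi_z(a)d(a,z)=D^*,\qquad \sum_x p_xW_x=\rho Q.
\end{equation}
\end{proposition}

For sequences, $\Phi_z$ and $W_x$ denote product measures. The divergence $D(\mu\|\alpha)$ is defined by the usual formula when $\alpha$ has mass at most one, and is then nonnegative. Hamming distance is $d_H$. The letter $c$ denotes positive constants that do not depend on $k$. A property holds at \emph{almost all} positions if the expected number of exceptions is $o(k)$.

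\subsection{Identities}

For any conditional law of $Y$ given $S$, the definition of $\Phi$ gives
\begin{equation}\label{eq:gamma}
\Gamma\triangleq\E D(P_{S|Y}\|\Phi_Z)=I(S;Y)-k\rho C+\lambda\bigl(\E d(S,Z)-kD^*\bigr).
\end{equation}
Over the channel $W$, since $n\le\rho k$, it follows that
\begin{equation}\label{eq:gap}
\lambda\bigl(\E d(S,Z)-kD^*\bigr)\ \ge\ \Gamma+D(P_Y\|Q^n)+\sum_i\E\bigl[C-D(W_{X_i}\|Q)\bigr].
\end{equation}
All three terms are nonnegative. A sequence of codes is \emph{asymptotically optimal} if $\E d(S,Z)=kD^*+o(k)$. For such codes each term is $o(k)$, and in particular $X_i\in\cX^*$ for almost all $i$.

Every code also satisfies
\begin{equation}\label{eq:tail}
\E\bigl(kD^*-d(S,Z)\bigr)_+=O(\sqrt k).
\end{equation}
Indeed,
\[
\lambda\bigl(kD^*-d(S,Z)\bigr)=\sum_j\bigl(\E\jmath(S_1)-\jmath(S_j)\bigr)+\Bigl(\log\frac{W_X(Y)}{Q^n(Y)}-k\rho C\Bigr)+\log\frac{Q^n(Y)\Phi_Z(S)}{P^k(S)W_X(Y)}.
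\]
The first term has mean zero and variance $O(k)$. Given $X$, the second has nonpositive mean and variance $O(k)$. The exponential of the third has mean at most one.

\section{Matched Blocks}\label{sec:blocks}

\subsection{Definition and graph}

\begin{definition}[Matched block]
A \emph{matched block} on a finite set $A$ of source positions and a finite set $B$ of channel positions is a positive law $\pi$ on $\cS^A\times\cY^B$ such that
\[
\pi(y|s)=W_{x(s)}(y),\qquad \pi(s|y)=\Phi_{z(y)}(s)
\]
for some maps $x:\cS^A\to(\cX^*)^B$ and $z:\cY^B\to(\cZ^*)^A$. The blocks with a single position, namely $\Phi_z$ for $z\in\cZ^*$ and $W_x$ for $x\in\cX^*$, are \emph{trivial}.
\end{definition}

These are the matching conditions of~\cite{GRV}, without the requirement that the marginals of $\pi$ be $P^A$ and $Q^B$. The next lemma is an instance of a classical fact about conditionally specified laws~\cite{AS}.

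\begin{lemma}[Graph of a block]\label{lem:graph}
Every matched block has the form
\begin{equation}\label{eq:bil}
\pi(s,y)\propto\exp\Bigl\{\sum_{i,j}J_{ij}(s_j,y_i)+\sum_j\alpha_j(s_j)+\sum_i\beta_i(y_i)\Bigr\},
\end{equation}
where the matrices $J_{ij}$ have zero row and column sums and are unique. Join $i$ to $j$ when $J_{ij}\ne0$. Each of the maps $x_i$ and $z_j$ depends exactly on the neighbors of its position. Source positions have degree less than $|\cZ|$, and channel positions have degree less than $|\cX|$.
\end{lemma}

\begin{IEEEproof}
Fix $(s^0,y^0)$. The function $\log\frac{\pi(s,y)\pi(s^0,y^0)}{\pi(s,y^0)\pi(s^0,y)}$ is additive over the coordinates of $y$, is additive over those of $s$, and vanishes when $s=s^0$ or $y=y^0$. It is therefore a sum of functions of pairs $(s_j,y_i)$. The functions $\log\pi(s,y^0)$ and $\log\pi(s^0,y)$ are additive. Centering gives \eqref{eq:bil}.

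Modulo constants, $\log\Phi_{z_j(y)}=\alpha_j+\sum_iJ_{ij}(\cdot,y_i)$. A sum of $m$ sets of real vectors, each with at least two elements, has at least $m+1$ elements. This bounds the degree of $j$. The same argument applies to $i$.
\end{IEEEproof}

A block is the product of its connected components, which are blocks. Conditioning a block on the values at some positions leaves a block on the others. Summing \eqref{eq:bil} over $s$ shows that
\[
\ell^\pi(y)\triangleq\log\frac{\pi(y)}{Q^B(y)}
\]
is, up to a constant, a sum of one term for each $i$, depending on $y_i$, and one term for each $j$, depending on the neighbors of $j$. These terms come from a finite list determined by $\Phi$ and $W$.

\subsection{The linear program}

Associate with a block the numbers
\[
q_z(\pi)=\sum_{j\in A}\pi\{z_j=z\},\qquad p_x(\pi)=\sum_{i\in B}\pi\{x_i=x\},\qquad v(\pi)=\E_\pi\Var_\pi\bigl(\ell^\pi(Y)\mid S\bigr).
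\]

\begin{definition}[Digital dispersion]
Let
\begin{equation}\label{eq:lp}
\sigma^2\triangleq\inf\sum_\pi\omega_\pi v(\pi),
\end{equation}
over finitely supported weights $\omega_\pi\ge0$ on matched blocks for which $q=\sum\omega_\pi q(\pi)$ and $p=\sum\omega_\pi p(\pi)$ satisfy \eqref{eq:constr}.
\end{definition}

The constraints say that the mixture has the right source letter frequencies, distortion, and output letter frequencies. All quantities add over components, so connected blocks suffice. With trivial blocks only, the value is $\rho V_{\min}$, where $V_{\min}$ is the least conditional information variance of a capacity-achieving input.

We say that the problem has \emph{bounded blocks} if its connected matched blocks have bounded size. In that case \eqref{eq:lp} is a finite linear program, because a block is determined by its two maps.

\begin{theorem}[Redundancy]\label{thm:main}
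Let the alphabets be finite, let $W$ be positive, and let $0<\rho C<R(D_{\min})$.
\begin{enumerate}
\item[(i)] $\limsup_k\sqrt{k/\log k}\;\Delta_k\le\sigma/\lambda$.
\item[(ii)] If $\sigma>0$, then $\liminf_k\sqrt{k/\log k}\;\Delta_k>0$.
\item[(iii)] If the problem has bounded blocks, then $\lim_k\sqrt{k/\log k}\;\Delta_k=\sigma/\lambda$.
\end{enumerate}
\end{theorem}

Part (i) is proved in Section~\ref{sec:ach}, and parts (ii) and (iii) in Section~\ref{sec:conv}.

\subsection{When blocks are bounded}

A family of functions contains a \emph{parallelogram} if $u_0+u_3-u_1-u_2$ is constant for some members, not necessarily distinct, with $u_0\notin\{u_1,u_2\}$.

\begin{proposition}\label{prop:bdd}
The problem has bounded blocks in each of the following cases.
\begin{enumerate}
\item[(a)] The family $\{d(\cdot,z):z\in\cZ^*\}$ has no parallelogram. This includes Hamming distortion and binary reproduction alphabets.
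\item[(b)] The family $\{\log W_x:x\in\cX^*\}$ has no parallelogram. This includes binary-input channels.
\item[(c)] There is no connected block with $|A|=|B|=1$. This holds unless $\lambda$ lies in a finite set determined by $d$ and $W$. In this case $\sigma^2=\rho V_{\min}$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
If $j$ has two neighbors, varying them separately and together produces a parallelogram among the $\log\Phi_z$, hence among the $d(\cdot,z)$. In case (a) every component is therefore a star, of size at most $|\cX|$. Case (b) is symmetric. For Hamming distortion, a constant combination $u_0+u_3-u_1-u_2$ sums to zero and so vanishes, which forces $u_0\in\{u_1,u_2\}$. In a family with two members, a parallelogram would make two distinct probability laws proportional.

For (c), conditioning on everything outside one edge gives a connected block with $|A|=|B|=1$. Such a block forces $\lambda$ times a nonzero mixed difference of $d$ to equal a mixed difference of $\log W$. Only finitely many $\lambda$ allow this. If there is no such block, all connected blocks are trivial.
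\end{IEEEproof}

\begin{corollary}[Binary source, binary symmetric channel]
Take a Bernoulli$(p)$ source with $p\le\frac12$, Hamming distortion, and crossover probability $\delta\in(0,\frac12)$. Let $h$ be the binary entropy, and assume $h(p)-h(D^*)=\rho(\log2-h(\delta))$ with $0<D^*<p$. Put $V=\delta(1-\delta)\log^2\frac{1-\delta}{\delta}$. Then
\[
\lim_k\sqrt{\frac{k}{\log k}}\,\Delta_k=\frac{\sqrt{(\rho-a)V}}{\log\frac{1-D^*}{D^*}},\qquad
a=\begin{cases}0,&D^*\ne\delta,\\[2pt] \dfrac{p-\delta}{1/2-\delta},&D^*=\delta.\end{cases}
\]
\end{corollary}

\begin{IEEEproof}
Here $\Phi_0$ and $\Phi_1$ are Bernoulli laws with parameters $D^*$ and $1-D^*$. By Lemma~\ref{lem:graph}, a nontrivial connected block is a single edge. Comparing cross-ratios shows that one exists only when $D^*=\delta$. It is then a fair bit sent uncoded, for which $v=0$.

A total weight $a$ on such blocks is feasible exactly when $a\le\rho$, $a\le1$, and $a/2+(1-a)\delta\le p$. The last condition is the binding one, by concavity of $h$. The remaining channel weight $\rho-a$ costs $V$ per unit.
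\end{IEEEproof}

For $p=\frac12$ this determines the redundancy in the setting of~\cite{KOP} for all $\rho\ne1$ with $D^*>0$. For $p=0.3$ and $\delta=0.1$, the constant drops by about $40\%$ at the single ratio $\rho\approx0.776$.

\section{Achievability}\label{sec:ach}

The code is a hybrid code in the sense of~\cite{MLK}. Its digital layer describes only an arrangement of matched blocks.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Step 1: balance.} Write $\pi_S$ and $\pi_Y$ for the marginals of a block, and $I_\pi$ for its mutual information. Then
\[
I_\pi+D(\pi_Y\|Q^B)=|B|C,\qquad I_\pi+D(\pi_S\|P^A)=\sum_{j\in A}\E_\pi\bigl[\jmath(S_j)-\lambda d(S_j,z_j)\bigr].
\]
For feasible weights, both right sides sum to $\rho C$. Hence
\begin{equation}\label{eq:bal}
\sum_\pi\omega_\pi D(\pi_Y\|Q^B)=\sum_\pi\omega_\pi D(\pi_S\|P^A).
\end{equation}

\emph{Step 2: a margin.} Fix $\sigma'>\sigma$. Mix nearly optimal weights with a small fraction $\varepsilon$ of a solution $(q,p)$ made of trivial blocks, so that the cost $\sigma_\varepsilon^2$ is below $\sigma'^2$. Regard the added blocks as separate kinds.

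For each added source block $\Phi_z$, put $\tilde\pi_S=(1-\eta)\Phi_z+\eta P$. For all other blocks, put $\tilde\pi_S=\pi_S$. The source letter frequencies remain $P$. The distortion becomes $\tilde D=D^*+\varepsilon\eta(D_0-D^*)$, where $D_0=\sum q_zP(a)d(a,z)$ exceeds $D^*$ because $R(D^*)>0$. Choose $\eta$ so that $\lambda k(\tilde D-D^*)=\sigma'\sqrt{k\log k}$. For the perturbed blocks,
\[
D(\tilde\pi_S\|P)=D(\tilde\pi_S\|\Phi_z)+\E_{\tilde\pi_S}[\jmath-\lambda d(\cdot,z)].
\]
The first term is $O(\eta^2)$, so \eqref{eq:bal} gives
\begin{equation}\label{eq:margin}
k\sum_\pi\omega_\pi\bigl[D(\pi_Y\|Q^B)-D(\tilde\pi_S\|P^A)\bigr]=\sigma'\sqrt{k\log k}+O(\log k).
\end{equation}

\emph{Step 3: encoding.} For $a\in\cS^A$, let $N_{\pi,a}=\lfloor k\omega_\pi\tilde\pi_S(a)\rfloor$. Form a template with $\sum_aN_{\pi,a}$ copies of each $\pi$. It occupies $k'=k-O(1)$ source positions and $n'=n-O(1)$ channel positions, with $k'\le k$ and $n'\le n$. The other positions are discarded. Let $\mathcal T$ be the set of source strings in which exactly $N_{\pi,a}$ copies of $\pi$ show $a$. These strings share one composition. The encoder changes as few source letters as possible to reach that composition, which takes $O(\sqrt k)$ changes on average.A uniform permutation maps the resulting string into $\mathcal T$ with probability
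\[
\kappa=\exp\Bigl\{-k\sum_\pi\omega_\pi D(\tilde\pi_S\|P^A)+O(\log k)\Bigr\},
\]
by Stirling's formula. The codebook consists of $M=\lceil k/\kappa\rceil$ pairs of independent uniform permutations, one of the source positions and one of the channel positions. The encoder takes the first index whose source permutation gives a string in $\mathcal T$. This fails with probability at most $e^{-k}$. It applies the maps $x$ of the template and then the channel permutation of that index.

\emph{Step 4: decoding.} For each index $m$, the decoder undoes its channel permutation and computes the sum $\Lambda_m$ of $\ell^\pi$ over the template. It looks for a unique $m$ with $\Lambda_m\ge\log M+k^{1/4}$. It then applies the maps $z$ and undoes the source permutation.

For the correct index, $\Lambda_m$ is a sum of independent bounded terms with variance $k\sigma_\varepsilon^2+O(1)$. By \eqref{eq:margin}, its mean exceeds $\log M$ by $\sigma'\sqrt{k\log k}+O(\log k)$. Bernstein's inequality bounds the probability of missing the threshold by $o(k^{-1/2})$.

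The channel permutation of any other index is independent of $Y$. If $Y$ has type $\hat Q$, a uniform permutation of $Y$ has density at most $(n+1)^{|\cY|}e^{n'D(\hat Q\|Q)}$ with respect to $Q^{n'}$. Under $Q^{n'}$, the variable $e^{\Lambda_m}$ has mean one. The mean of $\hat Q$ is $Q+O(1/k)$, so Hoeffding's inequality gives $n'D(\hat Q\|Q)\le k^{1/4}/2$ outside an event of probability $O(e^{-ck^{1/4}})$. Markov's inequality and a union bound now show that a wrong index passes with probability $O(e^{-ck^{1/4}})$.

A decoder that knew the correct index would have total distortion $k\tilde D+O(\sqrt k)$. Decoding errors add $o(\sqrt k)$. Fix a good codebook and let $\sigma'\downarrow\sigma$.
\end{IEEEproof}

\section{Structure of Asymptotically Optimal Codes}\label{sec:str}

A \emph{replica} $S'$ is a sample from the posterior of $S$ given $Y$, conditionally independent of $S$. We write $X'=f(S')$.

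\begin{theorem}[Structure]\label{thm:str}
Under the assumptions of Section~\ref{sec:recap}, consider any asymptotically optimal sequence of codes. To each $s\in\cS^k$ one can assign a matched block $\pi^s$ on the $k$ source positions and $n$ channel positions, with maps $x^s$ and $z^s$, such that:
\begin{enumerate}
\item[(a)] $X_i=x_i^S(S)$ and $Z_j=z_j^S(Y)$ at almost all positions;
\item[(b)] for a replica $S'$, the equalities of maps $x_i^S=x_i^{S'}$ and $z_j^S=z_j^{S'}$ hold at almost all positions.
\end{enumerate}
Moreover, (a) implies (b) whenever $Y$ has a conditional law $\tilde W(y|s)$ satisfying
\begin{equation}\label{eq:adm}
\sup_{s,y}\Bigl|\log\frac{\tilde W(y|s)}{W_{f(s)}(y)}\Bigr|=o(k),\qquad \Gamma=o(k).
\end{equation}
\end{theorem}

The block $\pi^S$ is the digital layer. The encoder knows it, and the decoder recovers almost all of it by drawing a replica. The theorem does not assume bounded blocks.

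\begin{IEEEproof}[Proof sketch]
Resampling a fraction $t$ of the noise reveals $O(tk)$ nats about $S$, so it changes only $O(tk)$ reproduction letters. A letter-valued function this stable is close to a function of boundedly many outputs. Bayes' rule forces these outputs to act additively on $\log\Phi_{Z_j}$. Finally, the law of $Y$ given two or three replicas can be approximated starting from either of the first two. Equating the approximations gives the maps $x^s$ and property (b). The full proof is in Appendix~\ref{app:str}.
\end{IEEEproof}

The actual pair $(S,Y)$ also looks locally like a sample from $\pi^S$. To state this, fix $r$. Call an object attached to a block $\pi$ and a position $\nu$ \emph{local} if it involves only positions within graph distance $r$ of $\nu$, and is determined by the maps at those positions.

\begin{lemma}[Local equilibrium]\label{lem:eq}
In Theorem~\ref{thm:str}, let $h_\nu^\pi(s,y)$ be uniformly bounded local functions, and let $U_\nu^\pi$ be local sets of positions. Write $\Pi_U$ for conditional expectation under $\pi$ given the positions outside $U$. Then, with $\pi=\pi^S$,
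\[
\frac1k\sum_\nu\bigl(h_\nu^\pi-\Pi_{U_\nu^\pi}h_\nu^\pi\bigr)(S,Y)\longrightarrow0\quad\text{in probability.}
\]
\end{lemma}

The proof is in Appendix~\ref{app:conv}.

\section{Converse}\label{sec:conv}

\subsection{The cost of the digital layer}

\begin{proposition}\label{prop:cost}
Suppose that $\E d(S,Z)\le kD^*+O(\sqrt{k\log k})$, and take the blocks of Theorem~\ref{thm:str}. Fix $b$. For each $s$, let $\cB(s)$ be a family of disjoint subsets of $[n]$, each of size at most $b$, and put
\[
v_{\cB}(s)=\sum_{B\in\cB(s)}\Var\Bigl(\E\bigl[\ell^{\pi^s}(Y)\mid Y_B,S=s\bigr]\Bigm| S=s\Bigr).
\]
Then
\[
D(P_Y\|Q^n)\ge\sqrt{\log k}\;\E\sqrt{v_{\cB}(S)}-o(\sqrt{k\log k}).
\]
\end{proposition}

\begin{IEEEproof}[Proof sketch]
Tilt the noise against $\ell^{\pi^s}$, at a divergence slightly below $\frac12\log k$. A constant increase in distortion under this tilt would cost more than the assumed redundancy. So the code remains asymptotically optimal, and its structure persists along the tilt. This determines the derivative of $D(P_Y\|Q^n)$. We integrate it, as in the area theorem~\cite{MMRU}, and use nonnegativity at the far end. See Appendix~\ref{app:conv}.
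\end{IEEEproof}

For the rest of this section take optimal codes. Proposition~\ref{prop:cost} applies by Theorem~\ref{thm:main}(i), and \eqref{eq:gap} gives
\begin{equation}\label{eq:low}
\lambda k\Delta_k\ge\sqrt{\log k}\;\E\sqrt{v_{\cB}(S)}-o(\sqrt{k\log k}).
\end{equation}
We also have, in probability,
\begin{equation}\label{eq:emp}
\text{type of }S\to P,\qquad \text{type of }Y\to Q,\qquad d(S,z^S(Y))/k\to D^*.
\end{equation}
The second limit follows from $D(P_Y\|Q^n)=o(k)$ and Lemma~\ref{lem:div}(iii) in Appendix~\ref{app:div}. The third follows from \eqref{eq:tail} and Theorem~\ref{thm:str}(a).

\subsection{The exact constant}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $\cB(s)$ consist of the sets of channel positions of the components of $\pi^s$. Let $k\omega_\pi(s)$ be the number of components that are copies of $\pi$. There are finitely many kinds $\pi$.

Apply Lemma~\ref{lem:eq} with $U_\nu$ the component of $\nu$. It shows that the sum over components of any fixed statistic differs by $o(k)$, in probability, from the sum of its means under the component laws. Use this for the source letter counts, the output letter counts, and the distortion. By \eqref{eq:emp}, the weights $\omega(S)$ satisfy the constraints of \eqref{eq:lp} up to $o(1)$ in probability. Use it also for the conditional variance of $\ell^\pi$ given the source letters of the component. With Theorem~\ref{thm:str}(a), this gives
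\[
v_{\cB}(S)/k-\sum_\pi\omega_\pi(S)v(\pi)\to0\quad\text{in probability.}
\]
The weights lie in a compact set, so the least cost under an $o(1)$ violation of the constraints tends to $\sigma^2$. Thus $\E\sqrt{v_{\cB}(S)}\ge(\sigma-o(1))\sqrt k$. Apply \eqref{eq:low}.
\end{IEEEproof}

\subsection{The order for every pair}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose that $\Delta_k=o(\sqrt{\log k/k})$ along a subsequence. We show that $\sigma=0$.

\emph{Step 1: few outputs are active.} Call $i$ \emph{active} in $\pi$ if $\ell^\pi$ depends on $y_i$. Under $\pi$, the inactive outputs are independent with law $Q$, and independent of the active ones.

Let $i$ be active in $\pi^s$, and let $B$ be the set of outputs within distance two of $i$. All terms of $\ell^{\pi^s}$ involving $y_i$ are functions of $y_B$, and they come from a finite list. So the contribution of $B$ to $v_{\cB}(s)$ is at least a positive constant. Since degrees are bounded, a constant fraction of these sets can be chosen disjoint. By \eqref{eq:low} and $v_{\cB}\le ck$, almost all outputs are inactive in $\pi^S$.

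\emph{Step 2: the blocks are nearly feasible.} For a source position $j$, let $U_j$ be its ball of radius two. Suppose all neighbors of $j$ are inactive. Summing over the source positions in $U_j$ shows that, given the positions outside $U_j$, these neighbors are independent with law $Q$. Hence the conditional law of $(s_j,z_j)$ is its unconditional law under $\pi$.

By Lemma~\ref{lem:eq} and \eqref{eq:emp}, $q(\pi^S)/k$ satisfies the first two constraints in \eqref{eq:constr} up to $o(1)$ in probability. The third holds for $p(\pi^S)/k$ up to $o(1)$ because inactive outputs have law $Q$. We can therefore select blocks $\pi_k$, along a further subsequence, with $o(k)$ active outputs and with $(q(\pi_k),p(\pi_k))/k$ converging to a solution $(q,p)$ of \eqref{eq:constr}.

\emph{Step 3: exact feasibility.} Each value in the range of a map $x_i$ or $z_j$ has probability at least $c$, by positivity and bounded degree. So only $o(k)$ of these maps can take a value with $p_x=0$ or $q_z=0$. Remove their positions by conditioning on arbitrary values there. This affects the activity of outputs only within distance two. It also preserves the laws of $x_i$ and $z_j$ outside a bounded neighborhood of the removed and active positions. The new blocks $\pi_k'$ therefore have $o(k)$ active outputs and the same limit $(q,p)$. The Efron--Stein inequality gives $v(\pi'_k)=o(k)$.

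For fixed $\varepsilon>0$ and large $k$, we now have $(1-\varepsilon)(q(\pi_k'),p(\pi_k'))/k\le(q,p)$ in every coordinate. Give $\pi_k'$ the weight $(1-\varepsilon)/k$ and fill the difference with trivial blocks. These weights are feasible and cost $O(\varepsilon)+o(1)$. Hence $\sigma=0$.
\end{IEEEproof}

\section{Conclusion}

For finite-alphabet sources and positive discrete channels, at interior operating points, one linear program decides whether the average-distortion redundancy has order $\sqrt{\log k/k}$. With bounded blocks it also gives the constant and a code attaining it.

Three cases are left open. When connected blocks are unbounded and $\sigma>0$, we obtain the order but not the constant; by Proposition~\ref{prop:bdd}, this needs an exceptional slope and parallelograms in both the distortion and the channel. When $\sigma=0$, we do not identify the smaller order of the redundancy. Finally, the proofs use positivity of $W$, so channels with zero transition probabilities are not covered.

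\appendices

\section{Divergence and Stability Lemmas}\label{app:div}

\begin{lemma}\label{lem:div}
Let $\mu$ be a law on a finite product space. Let $\alpha=\bigotimes\alpha_j$ and $\beta=\bigotimes\beta_j$, where all factors have mass at most one.
\begin{enumerate}
\item[(i)] $D(\mu\|\alpha)+D(\mu\|\beta)\ge\sum_j\|\sqrt{\alpha_j}-\sqrt{\beta_j}\|_2^2$. Also $D(\mu\|\alpha)\ge\|\sqrt\mu-\sqrt\alpha\|_2^2$.
\item[(ii)] If each coordinate lies in at most $m$ of the sets $A_t$, then $\sum_tD(\mu_{A_t}\|\alpha_{A_t})\le mD(\mu\|\alpha)$.
\item[(iii)] If $\alpha$ is a probability law, then $\mu(E)\log(1/\alpha(E))\le D(\mu\|\alpha)+\log2$ for every event $E$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For (i), Jensen's inequality bounds the left side below by $-2\sum_j\log\sum_a\sqrt{\alpha_j(a)\beta_j(a)}$. Use $-\log u\ge1-u$. The second claim is the case of one factor with $\beta=\mu$. For (ii), the chain rule and convexity bound $D(\mu_A\|\alpha_A)$ by the sum over $j\in A$ of the terms in the chain rule for $D(\mu\|\alpha)$, and these terms are nonnegative. Part (iii) is data processing.
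\end{IEEEproof}

\begin{lemma}[Stability of the decoder]\label{lem:stab}
Let $(S,Y)$ and $(S,Y')$ be coupled, with values $\Gamma$ and $\Gamma'$ in \eqref{eq:gamma}. Let $K$ be independent of each of these pairs. Then
\[
\E d_H(g(Y),g(Y'))\le c\bigl[\Gamma+\Gamma'+H(Y'|Y,K)+H(Y|Y',K)\bigr].
\]
\end{lemma}

\begin{IEEEproof}
We have $\E D(P_{S|Y,Y',K}\|\Phi_{g(Y)})=\Gamma+I(S;Y'|Y,K)$, and similarly for $Y'$. Apply Lemma~\ref{lem:div}(i). The finitely many measures $\Phi_z$ are distinct.
\end{IEEEproof}

On a product probability space, let $Y^t$ be obtained by resampling each coordinate independently with probability $t$. Put $Th(y)=\E[h(Y^t)|Y=y]$ and $\NS_t(F)=\PP\{F(Y)\ne F(Y^t)\}$. The influence $\Inf_i(h)$ is the mean conditional variance of $h$ given all coordinates except the $i$th.

We use the Majority Is Stablest theorem~\cite[Thm.~4.4]{MOO} in the following form. Fix $t\in(0,1)$, $\zeta>0$, and a lower bound $w>0$ on the atoms of the factors. There is $\tau>0$ such that every $[0,1]$-valued $h$ with mean $\mu$ and all influences at most $\tau$ satisfies
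\begin{equation}\label{eq:moo}
\E[h\,Th]\le\PP\{N\le a,\ N'\le a\}+\zeta.
\end{equation}
Here $N,N'$ are standard jointly normal variables with correlation $1-t$, and $\PP\{N\le a\}=\mu$.

The next lemma is a version of Bourgain's junta theorem~\cite{Bourgain}. Its proof uses a decision-tree regularization as in~\cite{Jones}.

\begin{lemma}\label{lem:junta}
For each $\varepsilon>0$ there is $c_\varepsilon$ with the following property. For each $t\in(0,\frac13)$ there is $L$ such that every $F:\cY^n\to\cZ$, under any product law whose factors have atoms at least $w$, differs from a function of at most $L$ coordinates with probability at most $\varepsilon+c_\varepsilon\NS_{3t}(F)/\sqrt t$.
\end{lemma}

\begin{IEEEproof}
It suffices to treat each indicator $h$ of an event $\{F=z\}$ and then rescale $\varepsilon$. For $\mu\in[\varepsilon,1-\varepsilon]$ we have $\PP\{N\le a<N'\}\ge2\kappa\sqrt t$, with $\kappa>0$ depending only on $\varepsilon$. Take $\tau$ from \eqref{eq:moo} for $\zeta=\kappa\sqrt t$.

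Build a decision tree as follows. If the current restriction $h'$ has a coordinate with $\Inf_i(Th')>\tau$, query it. In the orthogonal decomposition $h'=\sum_Ah'_A$, we have $\|Th'\|_2^2=\sum_A(1-t)^{2|A|}\|h'_A\|_2^2$. On average, the query replaces $|A|$ by $|A\setminus\{i\}|$, and so raises this quantity by at least $2t\tau$. The expected number of queries is thus at most $1/(2t\tau)$. Truncate the tree at a fixed depth, leaving unfinished leaves of total probability at most $\varepsilon$. The same decomposition shows that queries do not increase the average noise sensitivity.

At a finished leaf with mean $\mu\in[\varepsilon,1-\varepsilon]$, apply \eqref{eq:moo} to $Th'$. This gives
\[
\NS_{3t}(h')\ge2\bigl(\mu-\E[h'T^3h']\bigr)\ge2\kappa\sqrt t.
\]
Such leaves have total probability at most $\NS_{3t}(F)/(2\kappa\sqrt t)$. At every other finished leaf, a constant predicts $h'$ with error at most $\varepsilon$. A tree of bounded depth uses boundedly many coordinates.
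\end{IEEEproof}

\section{Structure Proofs}\label{app:str}

Call $\varphi:\cY^n\to\cZ^*$ \emph{additive} if
\[
\Phi_{\varphi(y)}(a)\propto\exp\Bigl\{\alpha(a)+\sum_iJ_i(a,y_i)\Bigr\}
\]
as a function of $a$, where each $J_i$ has zero row and column sums. As in Lemma~\ref{lem:graph}, the $J_i$ are unique, and $\varphi$ depends on fewer than $|\cZ|$ coordinates. Up to renaming coordinates, there are finitely many additive functions.

An \emph{additive rule} assigns an additive function $\varphi_j^s$ to each $s$ and $j$. Its coefficients are $\alpha_j^s$ and $J_{ij}^s$, and its \emph{error} is $\E d_H(Z,\varphi^S(Y))$.

To prove Theorem~\ref{thm:str}(a), it is enough to show that every subsequence has a further subsequence on which suitable blocks exist. We therefore pass to subsequences freely.

\begin{lemma}[Additivity]\label{lem:add}
Along a subsequence, asymptotically optimal codes admit an additive rule with error $o(k)$. It has the following further property: if $\cH(s)\subseteq[n]$ and $\E|\cH(S)|=o(k)$, then almost all $\varphi_j^S$ depend on no coordinate of $\cH(S)$.
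\end{lemma}

\begin{IEEEproof}
\emph{Step 1: bounded dependence.} Fix $\varepsilon>0$. Given $S$, resample the outputs in a random set $K$ of density $3t$. Lemma~\ref{lem:stab} bounds the expected total noise sensitivity of the functions $g_j$ by $ctk+o(k)$. Apply Lemma~\ref{lem:junta} with small $t$. We obtain a constant $L$, sets $I_j(s)$ of size at most $L$, and functions of $y_{I_j(s)}$ that predict the $g_j(Y)$ with total expected error at most $2\varepsilon k$ for large $k$.

\emph{Step 2: heavily used outputs.} Let $M_i(s)$ count the $j$ with $i\in I_j(s)$. Along a subsequence, the limits
\[
N(m)=\lim_k\frac1k\,\E\sum_iM_i(S)\mathbf 1\{M_i(S)>m\}
\]
exist for all integers $m$ and decrease to some $N(\infty)$. Fix $m$ with $N(m)-N(\infty)<\varepsilon$. Choose $m_k\to\infty$ so slowly that the same expression with threshold $m_k$ tends to $N(\infty)$.

Call $i$ \emph{heavy} if $M_i(s)>m_k$, and \emph{light} if $M_i(s)\le m$. Call $j$ \emph{good} for $s$ if every element of $I_j(s)$ is heavy or light. The expected number of other $j$ is at most $\varepsilon k+o(k)$. Let $\Xi$ list the heavy positions for $S$ and the channel inputs at them. There are at most $Lk/m_k$ such positions, so $H(\Xi)=o(k)$.

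\emph{Step 3: revealing most of the source.} Fix $r\in(0,\frac12)$. Let $K\subseteq[k]$ now contain each source position independently with probability $r$. Put
\[
G=(\Xi,K,S_{K^c}),\qquad G_j=\bigl(\Xi,K\setminus\{j\},S_{(K\cup\{j\})^c}\bigr).
\]
Let $P_j(\cdot|y,G_j)$ be the posterior of $S_j$. We have $\E D(P_{S|Y,\Xi}\|\Phi_Z)\le\Gamma+H(\Xi)$. Condition on $S_{K^c}$ by the chain rule and use Lemma~\ref{lem:div}(ii). This gives
\begin{equation}\label{eq:post}
\sum_j\E D\bigl(P_j(\cdot|Y,G_j)\,\|\,\Phi_{g_j(Y)}\bigr)\le\frac{\Gamma+H(\Xi)}{r}=o(k).
\end{equation}

Let $e_i$ be one minus the posterior probability, given $(Y,G)$, of the actual value of $X_i$. Draw $X''$ as a conditionally independent copy of $X$ given $(Y,G)$. Then
\[
\E D(P_{Y|X,X'',G}\|W_X)=I(Y;X''|X,G)\le H(X''|G)\le rk\log|\cS|.
\]
The same bound holds with $W_{X''}$ in place of $W_X$. By Lemma~\ref{lem:div}(i),
\[
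\sum_i\E e_i=\E d_H(X,X'')\le crk.
\]

Define $e_{ij}$ in the same way, conditioning on $(Y,G_j,S_j)$. It does not depend on whether $j\in K$, it equals $e_i$ when $j\notin K$, and it vanishes for heavy $i$.

Draw $\tilde S$ from the posterior given $(Y,\Xi)$, conditionally independently of $(S,K)$. It has the same heavy positions as $S$. Therefore
\begin{equation}\label{eq:det}
\E\sum_{j\text{ good for }\tilde S}\ \sum_{i\in I_j(\tilde S)}e_{ij}\le\frac{m}{1-r}\sum_i\E e_i\le cmrk.
\end{equation}
The point of $\tilde S$ is that, given $(Y,G_j)$, the choice of $I_j(\tilde S)$ carries no information about $S$.

\emph{Step 4: Bayes' rule.} Write $I=I_j(\tilde S)$. For $u\in\cY^I$, let $Y^u$ be $Y$ with $Y_I$ replaced by $u$. The joint mass of $(\tilde s,y,s)$ is $P^k(\tilde s)W_{f(\tilde s)}(y)P(s|y,\Xi(\tilde s))$. Replacing $y_I$ changes it by a factor of at most $w^{-3L}$. So \eqref{eq:post} implies
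\begin{equation}\label{eq:postu}
\E\sum_j\sum_uD\bigl(P_j(\cdot|Y^u,G_j)\,\|\,\Phi_{g_j(Y^u)}\bigr)=o(k).
\end{equation}
For a fixed set $I$, Bayes' rule reads
\begin{equation}\label{eq:bayes}
P_j(a|Y^u,G_j)\propto P_j(a|Y,G_j)\,\E\Bigl[\prod_{i\in I}\frac{W(u_i|X_i)}{W(Y_i|X_i)}\Bigm|Y,G_j,S_j=a\Bigr].
\end{equation}

Suppose that the divergences in \eqref{eq:postu} for this $j$, and the number $\sum_{i\in I}\E[e_{ij}|Y,G_j]$, are all below a small constant $\eta$. Then $P_j(a|Y,G_j)$ is bounded below for every $a$. Hence, given $S_j=a$, each $X_i$ with $i\in I$ equals some letter $x_i(a)$ with probability $1-O(\eta)$. So \eqref{eq:bayes} gives, with an error that vanishes with $\eta$,
\[
\Phi_{g_j(Y^u)}(a)\propto\Phi_{g_j(Y)}(a)\prod_{i\in I}\frac{W(u_i|x_i(a))}{W(Y_i|x_i(a))},\qquad \sum_a\Phi_{g_j(Y^u)}(a)=1.
\]
For fixed $L$, there are finitely many candidate identities of this form. They therefore hold exactly once $\eta=\eta(L)$ is small enough. Thus $u\mapsto g_j(Y^u)$ is additive. It does not depend on heavy coordinates, because $x_i(a)$ is constant in $a$ for heavy $i$.

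Now take $r$ small in \eqref{eq:det}, and recall that $(\tilde S,Y)$ has the law of $(S,Y)$. For all but $2\varepsilon k+o(k)$ indices $j$ in expectation, fixing the outputs outside $I_j(S)$ at their actual values leaves an additive function of light coordinates.

\emph{Step 5: a fixed rule.} For each $s$ and $j$, choose the additive function of the light coordinates in $I_j(s)$ that is closest, under $W_{f(s)}$, to the predictor of Step 1. It is at least as close as any additive restriction found in Step 4. Average over the outputs outside $I_j(s)$ and use the triangle inequality. The resulting rule $\varphi^{(\varepsilon)}$ has error at most $6\varepsilon k+o(k)$, and uses each output at most $m$ times.

A diagonal choice with $\varepsilon\to0$ gives a rule $\varphi$ with error $o(k)$. Two different additive functions disagree with probability at least $w^{2|\cZ|}$. So, for fixed $\varepsilon$, the rules $\varphi$ and $\varphi^{(\varepsilon)}$ differ at no more than $c\varepsilon k+o(k)$ indices in expectation, with $c$ independent of $\varepsilon$. At most $m|\cH(S)|$ of the remaining functions depend on $\cH(S)$. Letting $\varepsilon\to0$ proves the last claim.
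\end{IEEEproof}

Given an additive rule, define for $a\in\cS^k$ the law on $\cY$
\[
\xi_i^s(a)(y)\propto W(y|f_i(s))\exp\sum_j\bigl[J_{ij}^s(a_j,y)-J_{ij}^s(s_j,y)\bigr].
\]

\begin{lemma}[Replica identity]\label{lem:rep}
Suppose that \eqref{eq:adm} holds and that an additive rule has error $o(k)$. Then, for almost all $i$,
\[
J_{ij}^S=J_{ij}^{S'}\ \text{ for all }j,\qquad W_{X_i'}=\xi_i^S(S').
\]
\end{lemma}

\begin{IEEEproof}
Let $S^1=S$, $S^2=S'$ and $S^3$ be conditionally independent posterior samples. Define the functions of $y$
\[
w^l(y)=\log W_{f(S^l)}(y),\qquad \psi^{lt}(y)=\log\Phi_{\varphi^{S^l}(y)}(S^t).
\]
For $m\in\{2,3\}$ and $l\in\{1,2\}$, let $R_{m,l}$ be the law on $\cY^n$ proportional to $\exp\{w^l+\sum_{t\le m,\,t\ne l}\psi^{lt}\}$. Before normalization in $y$, this is a joint law of $Y$ and the other samples given $S^l$. The chain rule for divergence gives
\begin{equation}\label{eq:gibbs}
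\E D(P_{Y|S^1,\dots,S^m}\|R_{m,l})\le o(k)+(m-1)\bigl[\Gamma+c\,\E d_H(Z,\varphi^S(Y))\bigr]=o(k).
\end{equation}

Let $A_i$ be the set of $j$ for which $\varphi_j^{S^1}$ or $\varphi_j^{S^2}$ depends on $y_i$. Each $j$ lies in fewer than $2|\cZ|$ of these sets. Fix $b$ and consider only the $i$ with $|A_i|\le b$, which omits at most $2|\cZ|k/b$ indices. Color these indices with a bounded number of colors, so that the sets $A_i$ of one color are disjoint.

Given the outputs outside a color class, the outputs in it are independent under $R_{m,1}$ and under $R_{m,2}$. Their conditional laws belong to a finite set depending on $b$. Apply the chain rule and Lemma~\ref{lem:div}(i) to \eqref{eq:gibbs}, one class at a time. For almost all $i$ under consideration, the two conditional laws of $Y_i$ given the other outputs are equal.

Write $\nabla$ for the increment on replacing $Y_i$ by any given letter. The equalities for $m=2$ and $m=3$ give
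\begin{equation}\label{eq:two}
\nabla w^1+\nabla\psi^{12}=\nabla w^2+\nabla\psi^{21},\qquad \nabla\psi^{13}=\nabla\psi^{23}.
\end{equation}
The second identity involves $S^3$ only through $S^3_{A_i}$. By Lemma~\ref{lem:div}(i),(ii), for almost all these $i$, every value of $S^3_{A_i}$ has probability at least $c(b)>0$ given $(Y,S^1,S^2)$. So the second identity holds, for almost all these $i$, with \emph{every} string substituted for $S^3$.

Varying one letter of that string gives $J_{ij}^{S^1}=J_{ij}^{S^2}$. Substituting $S^1$ gives $\nabla\psi^{21}=\nabla\psi^{11}$. The first identity in \eqref{eq:two} then becomes
\[
\nabla w^2=\nabla w^1+\nabla(\psi^{12}-\psi^{11}).
\]
The normalizing factors of $\Phi$ cancel in the last difference, so this says $W_{X'_i}=\xi_i^S(S')$. Finally let $b\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:str}]
Take the rule of Lemma~\ref{lem:add}. Call $i$ \emph{regular} for $s$ if every value of $\xi_i^s$ is a row $W_x$ with $x\in\cX^*$.

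By Lemma~\ref{lem:rep} and \eqref{eq:gap}, $\xi_i^S(S')$ is such a row for almost all $i$. All but $O(k/b)$ of the maps $\xi_i^S$ depend on at most $b$ letters. As in the preceding proof, for almost all of these maps, each assignment of those letters has posterior probability at least $c(b)$. Hence almost all $i$ are regular.

In every $\varphi_j^s$, fix the irregular outputs to an arbitrary letter, and call the result $z_j^s$. By the last claim of Lemma~\ref{lem:add}, this rule still has error $o(k)$. Its matrices $J_{ij}$ are unchanged for regular $i$ and vanish for the others. Define $\pi^s$ by \eqref{eq:bil}, using the coefficients of $z^s$ and
\[
\beta_i=\log W_{f_i(s)}-\sum_jJ_{ij}^s(s_j,\cdot)
\]
for regular $i$. For irregular $i$, take $\beta_i=\log W_x$ with any $x\in\cX^*$. The conditional law of the source letters is $\Phi_{z^s(y)}$. Given source letters $a$, the outputs are independent, with laws $\xi_i^s(a)$ at regular positions. So $\pi^s$ is a matched block, and $x_i^s(s)=f_i(s)$ at regular positions. This proves (a).

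Now assume (a) and \eqref{eq:adm}, and apply Lemma~\ref{lem:rep} to the rule $z^s$. If $X_i=x_i^S(S)$, then $\xi_i^S(a)=W_{x_i^S(a)}$ for all $a$. So, for almost all $i$, the maps $x_i^S$ and $x_i^{S'}$ have the same matrices $J_{ij}$ and agree at $S'$. They are therefore equal. Since degrees are bounded, for almost all $j$ the maps $z_j^S$ and $z_j^{S'}$ also have the same matrices. By (a) they agree at $Y$, so they too are equal. This proves (b).
\end{IEEEproof}

\section{Converse Proofs}\label{app:conv}

Since the measures $\Phi_z$ are positive, Theorem~\ref{thm:str}(a) and $\Gamma=o(k)$ imply
\begin{equation}\label{eq:postblock}
\E D\bigl(P_{S'|Y}\,\|\,\pi^S(\cdot|Y)\bigr)\le\Gamma+c\,\E d_H(Z,z^S(Y))=o(k).
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:eq}]
By bounded degree, the sum in the lemma changes by $O(1)$ when one letter of its argument changes and the block is held fixed.

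Suppose first that each $U_\nu$ contains only channel positions. Given $S$, every term has mean zero, except near positions with $X_i\ne x_i^S(S)$. The conditional variance of the sum is $O(k)$. The claim follows.

Suppose next that each $U_\nu$ contains only source positions. Evaluate the sum for $\pi^S$ at $(S',Y)$. If $S'$ had the product law $\pi^S(\cdot|Y)$, the sum would have mean zero. It would then exceed $\varepsilon k$ in absolute value with exponentially small probability, by the bounded-differences inequality. By \eqref{eq:postblock} and Lemma~\ref{lem:div}(iii), the sum is $o(k)$ in probability under the true law. By Theorem~\ref{thm:str}(b), replacing $\pi^S$ with $\pi^{S'}$ changes $o(k)$ terms in expectation. Since $(S',Y)$ has the law of $(S,Y)$, the claim follows again.

For a general $U$, let $\Pi_1$ and $\Pi_2$ average over its channel positions and its source positions, respectively. The set $U$ has bounded size and all conditional probabilities are bounded below. Hence $(\Pi_1\Pi_2)^mh\to\Pi_Uh$ uniformly, at a rate depending only on $r$ and the problem. Each intermediate function is local with radius $r+1$. Apply the first two cases to each of the $2m$ steps, and then let $m\to\infty$.
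\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:cost}]
Write $\ell^s=\ell^{\pi^s}$ and $v=v_{\cB}$. For $B\in\cB(s)$, put
\[
t_B(y_B)=\E[\ell^s(Y)|Y_B=y_B,S=s]-\E[\ell^s(Y)|S=s].
\]
These functions are uniformly bounded, and $v(s)\le ck$. Fix $\varepsilon\in(0,1)$. Let $\theta(s)=\sqrt{(1-\varepsilon)\log k/v(s)}$ if $v(s)\ge\varepsilon k$, and $\theta(s)=0$ otherwise. Thus $\theta(s)\le\bar\theta\triangleq\sqrt{\log k/(\varepsilon k)}$. For $u\in[0,1]$, define
\[
W_u(y|s)\propto W_{f(s)}(y)\exp\Bigl\{-u\theta(s)\sum_{B\in\cB(s)}t_B(y_B)\Bigr\},
\]
normalized for each $s$. Write $\PP_u$ and $\E_u$ for the joint law and expectation with $S\sim P^k$. Given $S$, the sets in $\cB(S)$ and the remaining outputs are still independent. The estimates below hold along every sequence $u=u_k$, and therefore uniformly in $u$.

\emph{Step 1: the distortion stays optimal.} By \eqref{eq:tail} and the hypothesis, for fixed $\eta>0$ the event $E=\{d(S,Z)>k(D^*+\eta)\}$ has $\PP_0(E)=O(\sqrt{\log k/k})$. Under $W_u(\cdot|s)$, the variable $\log(W_u/W_0)$ has variance $O(\log k)$ and mean
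\[
\tfrac12u^2\theta(s)^2v(s)+O(k\bar\theta^3)\le\tfrac{1-\varepsilon}{2}\log k+o(1).
\]
Chebyshev's inequality gives
\[
\PP_u(E)\le k^{1/2-\varepsilon/4}\,\PP_0(E)+O(1/\log k)\to0.
\]
Thus $\E_ud(S,Z)\le kD^*+o(k)$. Also $I_u(S;Y)\le\E D(W_u(\cdot|S)\|Q^n)\le nC+O(k\bar\theta)$. By \eqref{eq:gamma}, $\Gamma=o(k)$ under $\PP_u$. So \eqref{eq:adm} holds.

\emph{Step 2: the blocks persist.} Given $S$, couple the outputs under $W_0$ and $W_u$ separately on each set of $\cB(S)$. Their expected Hamming distance is $O(k\bar\theta)$, so each has conditional entropy $o(k)$ given the other. By Lemma~\ref{lem:stab}, their images under $g$ agree at almost all positions. So do their images under $z^S$, by bounded degree.

Theorem~\ref{thm:str}(a) therefore holds under $\PP_u$ with the same blocks. Hence (b) and \eqref{eq:postblock} hold for replicas under $\PP_u$. In particular, $X'_i=x_i^S(S')$ for almost all $i$.

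\emph{Step 3: local increments of the output density.} Let $P_{Y,u}$ be the output law, and put $G=\log(P_{Y,u}/Q^n)$. If $y$ and $y'$ differ only on a set $B$ of size at most $b$, then
\[
\frac{P_{Y,u}(y')}{P_{Y,u}(y)}=\E_u\Bigl[\frac{W_u(y'|S')}{W_u(y|S')}\Bigm|Y=y\Bigr]
=(1+O(\bar\theta))\,\E_u\Bigl[\prod_{i\in B}\frac{W(y_i'|X_i')}{W(y_i|X_i')}\Bigm|Y=y\Bigr].
\]
All these ratios are bounded above and below.

For $B\in\cB(S)$, first replace $X_B'$ by $x_B^S(S')$. Then replace the posterior of the source neighbors of $B$ by their law under $\pi^S(\cdot|y)$. The last expectation becomes exactly $\pi^S(y')/\pi^S(y)$. The first replacement has total expected error $o(k)$ by Step 2. So does the second, by \eqref{eq:postblock} and Lemma~\ref{lem:div}(i),(ii), since each source position neighbors fewer than $|\cZ|$ of the sets $B$. Consequently
\begin{equation}\label{eq:inc}
\E_u\sum_{B\in\cB(S)}\max_{y'}\bigl|G(y')-G(Y)-\ell^S(y')+\ell^S(Y)\bigr|=o(k),
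\end{equation}
where $y'$ ranges over the strings that agree with $Y$ outside $B$.

\emph{Step 4: integration.} Let $F(u)=D(P_{Y,u}\|Q^n)$. Differentiation gives
\[
F'(u)=-\E\Bigl[\theta(S)\sum_{B\in\cB(S)}\Cov_u(t_B,G\mid S)\Bigr].
\]
Each covariance is half the expected product of the increments of $t_B$ and $G$ when $Y_B$ is resampled. By \eqref{eq:inc}, replacing $G$ with $\ell^S$ changes the right side by $o(k\bar\theta)$.

The increments of $t_B$ and $\ell^s$ involve boundedly many outputs, whose law changes by $O(\bar\theta)$ under the tilt. Hence
\[
\Cov_u(t_B,\ell^s\mid S=s)=\Var_0(t_B\mid S=s)+O(\bar\theta).
\]
It follows that $F'(u)=-\E[\theta(S)v(S)]+o(\sqrt{k\log k})$, uniformly in $u$. Since $F(1)\ge0$,
\[
F(0)\ge\sqrt{(1-\varepsilon)\log k}\,\Bigl(\E\sqrt{v(S)}-\sqrt{\varepsilon k}\Bigr)-o(\sqrt{k\log k}).
\]
Let $\varepsilon\to0$.
\end{IEEEproof}

\end{document}
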